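# Universal Designs for Spatial Experiments with Pairwise Noise: The Price of Ignoring Interference and Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Designs for spatial A/B tests are usually tuned to the reach of interference and to the error covariance. We show that, for a large class of covariances, this tuning can be left to the estimator. We consider independent daily experiments with Gaussian errors whose precision matrix has factor width two. This "pairwise" class contains the usual conditional autoregressions and all totally positive Gaussian laws. Each region has its own bound on the influence of distant treatments.

For regions in the plane at mutual distances between $1$ and $\Delta$, we construct a fixed cycle of $O(\log\Delta)$ days. Suppose the bounds decay no faster than a given power. Then, for all such bounds and covariances at once, repeating the cycle gives a worst-case mean squared error within a factor $O(\log\Delta/\log\log\Delta)$ of the best sequential design and estimator tailored to them. Our estimator is linear and uses the covariance and the bounds. On square grids, no nonadaptive design achieves a factor of smaller order.

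For arbitrary bounds, including sharp cutoffs, the factor is $O(\log\Delta)$ against an oracle whose interference ranges are four times longer. With factor width three, every nonadaptive design can lose a factor linear in the number of regions.

## 1 Introduction

**Background.** In a spatial experiment, treatments spill over between regions and errors are correlated across regions. Zhu et al. (2025) show that, for the doubly robust estimator, spillovers favor large clusters and correlation favors small ones. They propose to learn the covariance and fit the clusters to it. This raises a basic question: how much can fitting the design gain when the estimator is also chosen well? The question matters because one design often has to serve several models.

**Example 1: Many outcomes.** A ridesharing test records income, waiting time and cancellations. Each has its own covariance and range of interference, but all share one treatment schedule.

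**Example 2: Sensitivity analysis.** After a trial, readers may disagree about how far spillovers reach. Each wants a precise estimate under their own assumption.

**Example 3: Heterogeneous cities.** An airport may respond to treatments across the city while a suburb responds only to its neighbors. Distant districts may share demand shocks. No single cluster size suits all of them.

**Contributions.** We compare one fixed schedule with an oracle that knows the covariance and the interference bounds, assigns treatments sequentially, and uses any estimator. Errors are Gaussian and independent across days.

**Methodologically**, we build the schedule from a few partitions of the map at different scales. The covariance and the interference bounds enter only afterwards, through a convex program that yields a linear estimator.

**Theoretically**, we determine the cost of this separation for pairwise covariances.

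- **Universality.** On planar maps, for bounds that decay no faster than a given power, the cost is $O(\log\Delta/\log\log\Delta)$ (Theorem 1). The covariance may be nonstationary, dense, ill-conditioned and unrelated to the map. For such bounds the cost is polylogarithmic on every network (Corollary 1).
- **Optimality.** The planar rate cannot be improved by any nonadaptive design, even one that knows the interference bounds (Theorem 2).
- **Sharp neighborhoods.** For cutoffs, the optimal cost is of order $\log\Delta$ against an oracle with four times the radii. For rectangular neighborhoods on a grid and sufficiently many days, the cost is polylogarithmic with no enlargement (Theorem 4).
- **Limits.** Universality fails at factor width three, and logarithmically many days are necessary (Proposition 2).

The main tool is a nonlinear map. It turns any outcome function that is hard to detect with our schedule into one with the same effect that is hard to detect with every assignment.

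### 1.1 Related works

**Designs fitted to a model.** The closest work is Zhu et al. (2025), whose repeated-experiment framework we use. They optimize a surrogate over cluster designs for a fixed estimator. Basse and Airoldi (2018), Viviano et al. (2023), Thiyageswaran et al. (2026), Borusyak et al. (2026) and Watson et al. (2026) also choose designs for specified models of spillover or dependence. Our aim is to match the optimum of every model in a class with one design.

**Minimax and robust design.** Leung (2022) derives rate-optimal cluster designs under decaying spatial interference. Assumption 1 below is a region-specific version of his decay condition. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax risk over designs and estimators for a given interference model. Robustness to autocorrelation goes back at least to Bickel and Herzberg (1979). Epanomeritakis and Viviano (2025) use a ratio-to-oracle criterion for a different design problem, and Ugander and Yin (2023) mix over clusterings. We know of no earlier guarantee that holds simultaneously over the covariances and heterogeneous bounds considered here.

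**Techniques.** The goal resembles universal approximation for routing problems (Jia et al., 2005). We use shifted grids (Chan, 1998) and the encoding of position by stripes (Posdamer and Altschuler, 1982). Building Lipschitz maps from partitions is in the spirit of Lee and Naor (2005). The linear estimator follows Donoho (1994). The van Trees inequality (Gill and Levit, 1995) and subadditivity of squared Hellinger distance are classical.

## 2 Preliminaries

**Spatial A/B testing.** There are $R\ge2$ regions with a metric $d$, scaled so that $1\le d(i,j)\le\Delta$ for $i\ne j$. We take $\Delta\ge16$. A *planar map* is a set of points in $\mathbb R^2$ with the maximum norm. On day $t=1,\dots,N$ we choose $A_t\in\{0,1\}^R$ and observe
$$Y_t=g(A_t)+e_t,\qquad e_t\sim N(0,\Sigma).$$
Here $\Sigma$ is positive definite, and $e_t$ is independent of $A_t$ and of the past. We omit covariates. For a scalar function $f$ write $\tau(f)=f(\mathbf 1)-f(\mathbf 0)$. The target is $\mathrm{ATE}(g)=\sum_i\tau(g_i)$.

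For $a\neq a'$, let $\delta_i(a,a')=\min\{d(i,j):a_j\ne a'_j\}$.

**Assumption 1 (Interference envelope).** There are nonincreasing functions $\beta_i:[0,\infty)\to[0,\infty]$ with
$$|g_i(a)-g_i(a')|\le\beta_i(\delta_i(a,a'))\quad\text{for all } i \text{ and } a\ne a'.\tag{1}$$

Write $\mathcal G(\beta)$ for this class. A *cutoff* at $r_i$ has $\beta_i=\infty$ on $[0,r_i]$ and $\beta_i=0$ beyond. It expresses arbitrary neighborhood interference within radius $r_i$. The *dilation* of $\beta$ by $\lambda\ge1$ is $\beta^{(\lambda)}_i(x)=\beta_i(x/\lambda)$.

We call $\beta$ *$\gamma$-regular* if $\beta^{(\lambda)}\le\lambda^\gamma\beta$ for all $\lambda\ge1$. Examples are $\beta_i(x)=B_i(1+x/r_i)^{-\gamma_i}$, with arbitrary $B_i,r_i>0$ and $0\le\gamma_i\le\gamma$. Regions with no interference (a cutoff at $0$) or unrestricted interference ($\beta_i\equiv\infty$) are also allowed.

A covariance has *width* $k$ if $\Sigma^{-1}=\sum_l v_lv_l^\top$, where each $v_l$ has at most $k$ nonzero entries.

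**Assumption 2 (Pairwise noise).** $\Sigma$ has width two.

Equivalently, $\Sigma^{-1}$ is diagonally dominant after a diagonal rescaling (Boman et al., 2005). This holds whenever all partial correlations are nonnegative, which is Gaussian total positivity. It also holds for the conditional autoregressions $\Sigma^{-1}=\operatorname{diag}(W\mathbf 1)-\rho W$ with $W\ge0$ and $|\rho|<1$. In particular, it covers the constant and exponential correlations in the simulations of Zhu et al. (2025).

**Design.** A *sequential design* chooses each $A_t$ from past data and independent randomness. A *schedule* is a fixed list of assignments. A *nonadaptive design* is a random schedule drawn independently of the errors. For a design $\mathcal D$ with $N$ days, define
$$\mathrm{MSE}_{\mathcal D}(\Sigma,\beta)=\inf_{\widehat{\mathrm{ATE}}}\ \sup_{g\in\mathcal G(\beta)}\mathbb E\big(\widehat{\mathrm{ATE}}-\mathrm{ATE}(g)\big)^2 .$$
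The oracle risk $\mathrm{MSE}^*(\Sigma,\beta)$ is the infimum of this quantity over all sequential designs with $N$ days.

**Estimation.** For a schedule $(a_t)$, let
$$\omega=\sup\Big\{\mathrm{ATE}(g):\ g\in\mathcal G(\beta),\ \sum_t g(a_t)^\top\Sigma^{-1}g(a_t)\le1\Big\}.\tag{2}$$
Some linear estimator has worst-case MSE at most $\omega^2$ (Lemma 2). All our guarantees for fixed schedules use this estimator.

## 3 Universal Schedules

Section 3.1 states the main results. Section 3.2 gives the algorithm and the comparison theorem behind them. Sections 3.3 and 3.4 treat sharp neighborhoods and the limits of universality.

### 3.1 The price of ignoring interference and correlation

**Theorem 1.** Fix a planar map.

**(a)** For each $\gamma\ge1$ there is a cycle of $n=O(\log\Delta)$ assignments, depending only on the map and $\gamma$, with the following property. For every $N\ge n$, the schedule $\mathcal S$ that repeats it satisfies
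$$\mathrm{MSE}_{\mathcal S}(\Sigma,\beta)\le C_\gamma\,\frac{\log\Delta}{\log\log\Delta}\;\mathrm{MSE}^*(\Sigma,\beta)$$
for every pairwise $\Sigma$ and every $\gamma$-regular $\beta$. The constant $C_\gamma$ depends only on $\gamma$.

**(b)** There is a cycle of $n=24(1+\lceil\log_2\Delta\rceil)$ assignments, depending only on the map, whose repetition satisfies
$$\mathrm{MSE}_{\mathcal S}(\Sigma,\beta)\le C\log\Delta\;\mathrm{MSE}^*(\Sigma,\beta^{(4)})$$
for every $N\ge n$, every pairwise $\Sigma$ and every envelope $\beta$. The constant $C$ is absolute.

Both rates are sharp.

**Theorem 2.** Consider the $2^K\times2^K$ grid with $K\ge2$, and any nonadaptive design $\mathcal D$ with $N\ge4$ days.

**(a)** Let $\beta_i(x)=x^{-\gamma}$ with $\gamma>0$, and put $q=2+\lceil(\log_2K)/(2\gamma)\rceil$. Some pairwise $\Sigma$ satisfies
$$\mathrm{MSE}_{\mathcal D}(\Sigma,\beta)\ge\tfrac1{100}\lfloor K/q\rfloor\,\mathrm{MSE}^*(\Sigma,\beta).$$

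**(b)** Let $\lambda\ge1$, and put $q=2+\lceil\log_2\lambda\rceil$. Some pairwise $\Sigma$ and some common cutoff $\beta$ satisfy
$$\mathrm{MSE}_{\mathcal D}(\Sigma,\beta)\ge\tfrac19\lfloor K/q\rfloor\,\mathrm{MSE}^*(\Sigma,\beta^{(\lambda)}).$$

### 3.2 Separating partitions: the detailed algorithm

For a partition $\mathcal P_s$ of the regions, let $\mathcal P_s(i)$ be the cell containing $i$. Cells need not be connected. The *margin* of $i$ is
$$\mu_s(i)=\min\{d(i,j):j\notin\mathcal P_s(i)\},\qquad \min\emptyset=\infty .$$
We call $\mathcal P_1,\dots,\mathcal P_m$ *$\lambda$-separating* if, for all $i\ne j$, some $s$ satisfies
$$\mathcal P_s(i)\ne\mathcal P_s(j)\quad\text{and}\quad\min\{\mu_s(i),\mu_s(j)\}\ge d(i,j)/\lambda .$$

**Algorithm 1 (Universal schedule).** The input is a $\lambda$-separating family of $m$ partitions.

1. In each partition, give every cell a word in $\{0,1\}^\ell$, so that the words of distinct cells differ in at least $\ell/4$ positions.
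2. Form one *layer* of $\ell$ days for each partition. On day $u$ of the layer, a region receives bit $u$ of its cell's word.
3. Add $m\ell$ all-control days and $m\ell$ all-treated days. This gives a cycle of $n=3m\ell$ days.
4. Run the cycle $\lfloor N/n\rfloor$ times. Ignore any remaining days.

If every partition has at most two cells, $\ell=1$ works. With at most $k\ge2$ cells, $\ell=\lceil16\ln k\rceil$ works: two random words are too close with probability at most $e^{-\ell/8}$, and a union bound applies.

**Theorem 3.** On any metric space, let $\mathcal S$ be the output of Algorithm 1 with $N\ge n$. Let $\Sigma$ be pairwise, and let the envelopes $\beta,\beta'$ satisfy $\beta^{(\lambda)}\le L\beta'$ for some $L\ge1$. Then
$$\mathrm{MSE}_{\mathcal S}(\Sigma,\beta)\le\omega^2\le2^{13}(m+L^2)\,\mathrm{MSE}^*(\Sigma,\beta').$$

The proof rests on the next lemma. Let $\nu$ be the distribution of a uniformly chosen assignment in the cycle, and write $\|f\|_\nu^2=\mathbb E_\nu f^2$.

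**Lemma 1 (Transfer).** There is a map $T$ on real functions of $\{0,1\}^R$ with the following properties.

1. $\tau(Tf)=\tau(f)$, and $T(cf)=c\,Tf$ for all real $c$.
2. $\max_a|Tf(a)-Tf'(a)|\le64\sqrt m\,\|f-f'\|_\nu$ for all $f,f'$.
3. If $f$ obeys the bound (1) of region $i$, then $|Tf(a)-Tf(a')|\le8\beta_i(\delta_i(a,a')/\lambda)$ for all $a\ne a'$.

The map depends on neither $i$ nor $\beta$.

The map reads the responses of $f$ to the cycle as a corrupted address. It decodes this address to a random region $J$ and attributes the whole effect to the treatment of $J$. Property 3 says that $J$ is near $i$. Property 2 says that two responses that nearly cancel on the cycle are replaced by responses that nearly cancel under every assignment. Pairwise noise measures information only through such two-term combinations.

**Corollary 1 (Networks).** For every metric space there is a cycle of $n=O(\log^2R\,\log\Delta)$ days with the following property. For all $N\ge n$, all pairwise $\Sigma$ and all $\gamma$-regular $\beta$,
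$$\mathrm{MSE}_{\mathcal S}(\Sigma,\beta)\le C_\gamma\big(\log R\log\Delta+\log^{2\gamma}R\big)\,\mathrm{MSE}^*(\Sigma,\beta).$$
For the shortest-path metric of a weighted planar graph, the term $\log^{2\gamma}R$ can be dropped.

We make three remarks on the analysis stage.

*Computation.* The right side of (1) satisfies the triangle inequality in $(a,a')$. So values on the cycle that obey (1) extend to a member of $\mathcal G(\beta)$, by the usual extension of Lipschitz functions. Hence (2) is a second-order cone program in at most $Rn$ variables, and its dual gives the estimator. In the setting of Theorem 1(a), it approximates $\mathrm{MSE}^*$ within the stated factor.

*Other estimands.* The map $T$ preserves each $\tau(g_i)$. The upper bounds therefore hold, with the same schedule, for every weighted effect $\sum_ic_i\tau(g_i)$.

*Estimated covariance.* Suppose the estimator is built from a fixed $\widehat\Sigma$ with $\kappa^{-1}\Sigma\preceq\widehat\Sigma\preceq\kappa\Sigma$. This multiplies $\omega^2$ by at most $\kappa$, and the true variance is at most $\kappa$ times the nominal one. The bounds thus lose at most a factor $\kappa^2$. An independent Gaussian sample of $O(R)$ control days gives $\kappa=2$ with probability at least $1-2e^{-R}$ (Vershynin, 2018, Theorem 4.6.1).

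### 3.3 Neighborhood interference without dilation

Now suppose that $g_i$ is an arbitrary function of the treatments in a set $\mathcal N_i$, as in Zhu et al. (2025). We write $\mathcal N$ in place of $\beta$. On a grid, the dilation in Theorem 1(b) can be removed when $N$ is very large.

**Theorem 4.** On the $2^K\times2^K$ grid with $K\ge1$, for every $N\ge2^{R+1}$ there is a schedule $\mathcal S$ such that
$$\mathrm{MSE}_{\mathcal S}(\Sigma,\mathcal N)\le2^{13}K^4\,\mathrm{MSE}^*(\Sigma,\mathcal N)$$
for every pairwise $\Sigma$ and every choice of nonempty axis-parallel rectangles $\mathcal N_i$.

If the designer knows the neighborhoods, a simpler argument applies at any fixed width.

**Proposition 1.** Fix clusters such that each $\mathcal N_i$ meets at most $q$ of them, and let $\mathcal N_i^+$ be the union of those it meets. Assign clusters by independent fair coins on each of
$$N\ge2^{kq+3}\ln(R^k2^{kq}/\alpha)$$
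days, where $0<\alpha<1$. With probability at least $1-\alpha$, the realized schedule $\mathcal S$ satisfies
$$\mathrm{MSE}_{\mathcal S}(\Sigma,\mathcal N)\le2^{kq+1}\,\mathrm{MSE}^*(\Sigma,\mathcal N^+)$$
for every $\Sigma$ of width $k$.

Singleton clusters give $\mathcal N^+=\mathcal N$. For a common radius $r>0$ in the plane, squares of side $2r$ give $q=4$ and enlarged radius at most $3r$.

### 3.4 Limits of universality

**Proposition 2.** Let $\mathcal D$ be a nonadaptive design with $N\ge4$ days. Consider the ratio $\mathrm{MSE}_{\mathcal D}(\Sigma,\beta)/\mathrm{MSE}^*(\Sigma,\beta)$.

**(a)** For odd $R\ge3$, the ratio is at least $R/16$ for some $\Sigma$ of width three and some $\beta$ that is unchanged by dilation.

**(b)** If $N<\log_2R$, the ratio is unbounded over pairwise $\Sigma$, even without interference.

**(c)** If the regions are the points $1,\dots,R$ of a line and $N<R-1$, the ratio is unbounded over pairwise $\Sigma$ and cutoffs $\beta$.

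So width two cannot be replaced by width three in Theorem 1. The cycle length has the right order on grids. Some dilation is necessary for a short cycle to handle all cutoffs.

## 4 A Worked Comparison

Take a grid of side $2^K\ge32$, with cutoffs at radius one and $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, where $0\le\rho<1$. For a balanced cluster design, the doubly robust estimator with known $g$ has MSE
$$\frac1N\sum_{i,j}2^{m_{ij}+1}\,\Sigma_{ij}\,\mathbb I(m_{ij}>0),$$
where $m_{ij}$ counts the clusters meeting both neighborhoods (Yang et al., 2024; Zhu et al., 2025, proof of Theorem 1). The diagonal terms show that this is at least $4R/N$, however the clusters are chosen.

Now consider the oracle at radius four. Treat the left half of the grid and four further columns. Take the total outcome of the left half minus twice that of the rightmost quarter. This contrast has variance $\frac32(1-\rho)R$. Subtracting its value on an all-control day estimates the effect on the left half without bias. The mirror image handles the right half.

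Using $\lfloor N/4\rfloor$ days for each of the four terms gives $\mathrm{MSE}^*\le48(1-\rho)R/N$. For $N\ge n$, the schedule of Theorem 1(b) therefore has MSE
$$O\big((1-\rho)R\log R/N\big).$$
As $\rho\to1$, it beats every balanced cluster design with the doubly robust estimator by an unbounded factor. The gain comes from using the correlation in the estimator.

## References

Abraham, I., Gavoille, C., Gupta, A., Neiman, O., and Talwar, K. (2019). Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM J. Comput.* 48.

Basse, G. and Airoldi, E. (2018). Model-assisted design of experiments in the presence of network-correlated outcomes. *Biometrika* 105.

Boman, E., Chen, D., Parekh, O., and Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra Appl.* 405.

Borusyak, K., Hull, P., and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

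Chan, T. (1998). Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Epanomeritakis, A. and Viviano, D. (2025). Learning what to learn: experimental design when combining experimental with observational evidence. arXiv:2510.23434.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Jia, L., Lin, G., Noubir, G., Rajaraman, R., and Sundaram, R. (2005). Universal approximations for TSP, Steiner tree, and set cover. *STOC*.

Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Lee, J. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.

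Leung, M. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.* 50.

Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9.

Posdamer, J. and Altschuler, M. (1982). Surface measurement by space-encoded projected beam systems. *Comput. Graph. Image Process.* 18.

Thiyageswaran, V., Kokot, A., Brennan, J., Meila, M., Yu, C. L., and Fazel, M. (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.

Ugander, J. and Yin, H. (2023). Randomized graph cluster randomization. *J. Causal Inference* 11.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Viviano, D., Lei, L., Imbens, G., Karrer, B., Schrijvers, O., and Shi, L. (2023). Causal clustering: design of cluster experiments under network interference. arXiv:2310.14983.

Watson, S., Hancock, P., Fraser-Govil, J., DeWalt, K., and Smith, T. (2026). Embracing spillover: spatial effects in experiments. arXiv:2607.06506.

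Yang, Y., Shi, C., Yao, F., Wang, S., and Zhu, H. (2024). Spatially randomized designs can enhance policy evaluation. arXiv:2403.11400.

Zhu, J., Li, J., Zhou, H., Lin, Y., Lin, Z., and Shi, C. (2025). Balancing interference and correlation in spatial experimental designs: a causal graph cut approach. *ICML*, PMLR 267.

## A Proofs

### A.1 Three elementary lemmas

**Lemma 2.** Define $\omega$ by (2) for any convex class $\mathcal G=-\mathcal G$. If $\omega<\infty$, some linear estimator has MSE at most $\omega^2$ throughout $\mathcal G$.

*Proof.* Let $\Lambda g=(\Sigma^{-1/2}g(a_t))_t$, and let $p$ be the gauge of $\mathcal G$ on its linear span. By scaling,
$$\mathrm{ATE}(g)\le\omega\max\{p(g),\|\Lambda g\|\}.$$
By Hahn–Banach, the functional $(g,\Lambda g)\mapsto\mathrm{ATE}(g)$ extends to a linear functional of all pairs $(g,y)$ satisfying
$$b(g)+\langle w,y\rangle\le\omega\max\{p(g),\|y\|\}.$$
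Hence $|b(g)|+\|w\|\le\omega$ on $\mathcal G$. The estimator $\langle w,(\Sigma^{-1/2}Y_t)_t\rangle$ has bias $-b(g)$ and variance $\|w\|^2$. ∎

**Lemma 3.** Suppose $\theta h\in\mathcal G$ for $|\theta|\le\theta_0$. Suppose also that a sequential design satisfies $\mathbb E\sum_th(A_t)^\top\Sigma^{-1}h(A_t)\le I$ under each of these outcome functions. Then every estimator has worst-case MSE at least
$$\frac{\mathrm{ATE}(h)^2}{I+\pi^2/\theta_0^2}.$$
If all real $\theta$ are allowed, we may let $\theta_0\to\infty$.

*Proof.* The conditional assignment probabilities do not involve $\theta$. The score is therefore $\sum_th(A_t)^\top\Sigma^{-1}e_t$, a sum of martingale differences with variance at most $I$. The van Trees inequality bounds the Bayes risk for $\theta$ below by $1/(I+I_0)$, where $I_0$ is the Fisher information of the prior. The prior density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$ has $I_0=\pi^2/\theta_0^2$. ∎

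**Lemma 4.** Two random procedures each make $m$ successive draws from finite sets. Suppose that, after any common history, the square roots of their probability vectors at draw $s$ are within Euclidean distance $\eta_s$. Let $P,P'$ be the laws of the full sequences. Then, for all real $\tau,\tau'$ and every function $F$ with $|F|\le\frac12$,
$$|\tau\,\mathbb E_PF-\tau'\,\mathbb E_{P'}F|\le\tfrac12|\tau-\tau'|+\min\{|\tau|,|\tau'|\}\Big(\sum_s\eta_s^2\Big)^{1/2}.$$

*Proof.* Summing out the draws from last to first gives
$$\langle\sqrt P,\sqrt{P'}\rangle\ge\prod_s(1-\eta_s^2/2)_+\ge1-\tfrac12\sum_s\eta_s^2 .$$
By Cauchy–Schwarz, $\|P-P'\|_1\le2\|\sqrt P-\sqrt{P'}\|_2\le2(\sum_s\eta_s^2)^{1/2}$. By symmetry assume $|\tau'|\le|\tau|$, and write $\tau P-\tau'P'=(\tau-\tau')P+\tau'(P-P')$. ∎

### A.2 Proof of Lemma 1

**Step 1: a decoder.** An *address* is a sequence $z=(z_1,\dots,z_m)$ with $z_s\in\mathcal P_s\cup\{*\}$. Define
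$$\rho_j(z)=\max\{\mu_s(j):z_s\ne\mathcal P_s(j)\},\qquad\max\emptyset=0.$$
Let $J(z)$ minimize $\rho_j(z)$ over $j$, with ties broken by index. We claim that
$$d(i,J(z))\le\lambda\rho_i(z)\quad\text{for all } i \text{ and } z.\tag{3}$$
Suppose $j=J(z)\ne i$, and let $s$ separate $i$ and $j$. The entry $z_s$ differs from at least one of $\mathcal P_s(i)$ and $\mathcal P_s(j)$. So $\max\{\rho_i(z),\rho_j(z)\}\ge d(i,j)/\lambda$. This maximum equals $\rho_i(z)$, which proves (3).

**Step 2: rounding one layer.** Give $\mathbb R^\ell$ the norm $|y|=(\ell^{-1}\sum_uy_u^2)^{1/2}$. The words $c_{\mathcal C}$ of the cells $\mathcal C\in\mathcal P_s$ have norm at most $1$ and mutual distances at least $\frac12$. Put
$$\vartheta_{\mathcal C}(y)=\min\big\{\pi/2,\ 4\pi(\tfrac14-|y-c_{\mathcal C}|)_+\big\}.$$
At most one cell is *active*, meaning that $\vartheta_{\mathcal C}(y)>0$. Let $(\mathbf e_z)$ be the standard basis indexed by $\mathcal P_s\cup\{*\}$. If $\mathcal C$ is active, set
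$$\psi_s(y)=\sin\vartheta_{\mathcal C}(y)\,\mathbf e_{\mathcal C}+\cos\vartheta_{\mathcal C}(y)\,\mathbf e_* .$$
If no cell is active, set $\psi_s(y)=\mathbf e_*$. This is a nonnegative unit vector. It equals $\mathbf e_{\mathcal C}$ when $|y-c_{\mathcal C}|\le\frac18$, and it equals $\mathbf e_*$ when $|y|\ge\frac54$.

The map $\psi_s$ is $4\pi$-Lipschitz. This follows from the same property of $\vartheta_{\mathcal C}$, unless distinct cells $\mathcal C,\mathcal C'$ are active at $y,y'$. In that case
$$\|\psi_s(y)-\psi_s(y')\|\le\vartheta_{\mathcal C}(y)+\vartheta_{\mathcal C'}(y')\le4\pi\big(\tfrac12-|y-c_{\mathcal C}|-|y'-c_{\mathcal C'}|\big)\le4\pi|y-y'|.$$

**Step 3: the map.** If $\tau(f)=0$, set $Tf=0$. Otherwise, let $a^{s,1},\dots,a^{s,\ell}$ be the assignments in layer $s$, and put
$$x_s=\big(f(a^{s,u})-f(\mathbf 0)\big)_{u\le\ell},\qquad y_s=x_s/\tau(f).$$
Draw $Z_1,\dots,Z_m$ independently, where the probabilities for $Z_s$ are the squared entries of $\psi_s(y_s)$. Define
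$$Tf(a)=\tau(f)\,\mathbb E\big[a_{J(Z)}-\tfrac12\big].\tag{4}$$
Multiplying $f$ by a nonzero constant leaves each $y_s$ unchanged. Property 1 follows.

**Step 4: property 2.** Use primes for the quantities attached to $f'$, and let $\phi=f-f'$. Each of $\mathbf 0$ and $\mathbf 1$ has $\nu$-probability at least $\frac13$, so $|\tau-\tau'|\le\sqrt6\,\|\phi\|_\nu$. This settles the case $\tau\tau'=0$.

Assume $\tau\tau'\ne0$, and put $\eta_s=\|\psi_s(y_s)-\psi_s(y'_s)\|$. Then
$$\min\{|\tau|,|\tau'|\}\,\eta_s\le4\pi\big(|x_s-x'_s|+\tfrac54|\tau-\tau'|\big).\tag{5}$$
Indeed, $\eta_s=0$ if both $|y_s|$ and $|y'_s|$ exceed $\frac54$. If $|y_s|\le\frac54$, use the identity
$$\tau'(y_s-y'_s)=x_s-x'_s+(\tau'-\tau)y_s.$$
The remaining case is symmetric.

Let $\phi_s$ list the values of $\phi$ on layer $s$. The bracket in (5) is at most $|\phi_s|+\frac94|\phi(\mathbf 0)|+\frac54|\phi(\mathbf 1)|$. Its square is therefore at most $8(|\phi_s|^2+\phi(\mathbf 0)^2+\phi(\mathbf 1)^2)$. These bounds sum over $s$ to $24m\|\phi\|_\nu^2$. Lemma 4 gives
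$$|Tf(a)-Tf'(a)|\le\big(\tfrac{\sqrt6}2+4\pi\sqrt{24m}\big)\|\phi\|_\nu\le64\sqrt m\,\|\phi\|_\nu .$$

**Step 5: property 3.** Let $D=\delta_i(a,a')$. By (4), $|Tf(a)-Tf(a')|\le|\tau(f)|$. We may therefore assume $|\tau(f)|>8\beta_i(D/\lambda)$. Since $|\tau(f)|\le\beta_i(0)$, this forces $D>0$.

Consider a layer with $\mu_s(i)\ge D/\lambda$. Each of its assignments $b$ agrees with the constant assignment $b_i\mathbf 1$ at all distances below $D/\lambda$ from $i$. By (1),
$$|f(b)-f(\mathbf 0)-b_i\tau(f)|\le\beta_i(D/\lambda)<|\tau(f)|/8 .$$
Thus $|y_s-c_{\mathcal P_s(i)}|\le\frac18$, and $Z_s=\mathcal P_s(i)$ with probability one.

It follows that $\rho_i(Z)<D/\lambda$. By (3), $d(i,J(Z))<D$, so $a$ and $a'$ agree at $J(Z)$. Hence $Tf(a)=Tf(a')$. ∎

### A.3 Proof of Theorem 3

The first inequality is Lemma 2. For the second, let $g$ be feasible in (2). The complete cycles cover at least $N/2$ days, so $\mathbb E_\nu\,g^\top\Sigma^{-1}g\le2/N$.

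Put $h_i=Tg_i$. By properties 1 and 3, $\mathrm{ATE}(h)=\mathrm{ATE}(g)$, and $\theta h\in\mathcal G(\beta')$ for $|\theta|\le1/(8L)$.

If $v$ is supported on $\{i,j\}$, property 1 gives $v^\top h=T(v_ig_i)-T(-v_jg_j)$. By property 2,
$$\max_a\,(v^\top h(a))^2\le2^{12}m\,\|v^\top g\|_\nu^2 .$$
Summing over the vectors in $\Sigma^{-1}=\sum_lv_lv_l^\top$ yields
$$N\max_a\,h(a)^\top\Sigma^{-1}h(a)\le2^{13}m.\tag{6}$$
Lemma 3 now applies to every sequential design and gives
$$\mathrm{MSE}^*(\Sigma,\beta')\ge\frac{\mathrm{ATE}(g)^2}{2^{13}m+64\pi^2L^2}.$$
Take the supremum over $g$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Theorem 1(a).** Fix an integer $M\ge2$. For each $w=M^k\le\Delta$ with $k\ge0$, and each $u\in\{0,\dots,4\}$, tile the plane by half-open squares of side $w$ shifted by $(uw/5,uw/5)$. Merge squares whose two indices agree modulo $M+1$. This gives $m=5(1+\lfloor\log_M\Delta\rfloor)$ partitions, each with at most $(M+1)^2$ cells.

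Given $i\ne j$, choose $w$ with $w\le d(i,j)<Mw$. Each of their four coordinates lies at distance less than $w/10$ from a grid line for at most one shift. Some shift therefore gives both regions margin at least $w/10$. Along the axis attaining $d(i,j)$, their square indices differ by a number between $1$ and $M$, so their cells differ. The family is $10M$-separating.

Take $M=\max\{2,\lfloor(\ln\Delta)^{1/(4\gamma)}\rfloor\}$, and apply Theorem 3 with $\beta'=\beta$ and $L=(10M)^\gamma$. Then
$$L^2=O_\gamma(\sqrt{\log\Delta}),\qquad m=O_\gamma(\log\Delta/\log\log\Delta).$$
Since $\ell=O(\log M)$, the cycle has length $O(\log\Delta)$.

**Theorem 1(b).** For each axis, each $w=2^k$ with $0\le k\le\lceil\log_2\Delta\rceil$, and each $u\in\{0,1,2,3\}$, split the regions by the parity of $\lfloor x/w-u/4\rfloor$. Here $x$ is the coordinate on that axis. Thus $\ell=1$ and $m=8(1+\lceil\log_2\Delta\rceil)$.

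Let $D=d(i,j)$. Choose the axis attaining $D$ and the width with $w/2<D\le w$. Some shift places a boundary within $w/8<D/4$ of the midpoint. The two regions lie on opposite sides of it, at distances between $D/4$ and $3D/4$. Since $w\ge D$, they lie in adjacent stripes with margins at least $D/4$. Apply Theorem 3 with $\lambda=4$, $L=1$ and $\beta'=\beta^{(4)}$. ∎

**Corollary 1.** We use the following padded decomposition theorem. For every $w>0$ there is a random partition into cells of diameter at most $w/2$ in which each given point has margin at least $w/\chi$ with probability at least $3/4$. One can take $\chi=O(\log R)$ in any metric space (Mendel and Naor, 2007), and $\chi=O(1)$ in a weighted planar graph (Abraham et al., 2019).

For each $w=2^k\le\Delta$ with $k\ge0$, draw $\lceil2\log_2R\rceil$ independent partitions. A pair with $w\le d(i,j)<2w$ always lies in distinct cells. In each draw, both margins are at least $w/\chi$ with probability at least $\frac12$. A union bound over pairs shows that some realization is $2\chi$-separating.

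Here $m=O(\log R\log\Delta)$ and $\ell=O(\log R)$. Apply Theorem 3 with $\beta'=\beta$ and $L=(2\chi)^\gamma$. ∎

### A.5 Proof of Theorem 2

**Two regions with a common shock.** For $i\ne j$ and $\sigma,\varepsilon>0$, define a pairwise covariance by
$$x^\top\Sigma^{-1}x=\frac{(x_i-x_j)^2}{\sigma^2}+\varepsilon(x_i^2+x_j^2)+\frac1\varepsilon\sum_{l\ne i,j}x_l^2.\tag{7}$$
Then $\operatorname{Var}(e_{t,i}-e_{t,j})\le\sigma^2$. Suppose an assignment $b$ has $b_i=1$ and $b_j=0$. Suppose also that $\beta_i(\delta_i(b,\mathbf 1))$ and $\beta_j(\delta_j(b,\mathbf 0))$ are at most $B$.

Run each of $b,\mathbf 1-b,\mathbf 1,\mathbf 0$ on $\lfloor N/4\rfloor\ge N/8$ days. The contrast of $Y_i-Y_j$ between the first two assignments estimates $\tau(g_i)+\tau(g_j)$ with bias at most $4B$. The last two estimate all other effects without bias. Hence
$$\mathrm{MSE}^*\le16B^2+16(\sigma^2+R\varepsilon)/N.\tag{8}$$

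**Every nonadaptive design neglects some scale.** Put $p=\lfloor K/q\rfloor$. We may assume $p\ge1$. Let $A$ be the assignment on a uniformly random day, and write $\bar A_I$ for its mean over a set $I$.

Choose an independent uniform site in one fixed row. Let $M_k$ be the mean of $A$ over the dyadic interval of length $2^k$ containing that site. These means form a reverse martingale with values in $[0,1]$. So
$$\sum_{l=0}^{p-1}\mathbb E(M_{lq}-M_{(l+1)q})^2\le\tfrac14,$$
and some $k$ has $\mathbb E(M_k-M_{k+q})^2\le1/(4p)$.

Put $w=2^k$. Choose a uniform dyadic interval of length $2^qw$. Choose uniform dyadic subintervals $I,I'$ of length $w$ from its first and last quarters. Comparing both means with that of the parent interval gives
$$\mathbb E(\bar A_I-\bar A_{I'})^2\le8\,\mathbb E(M_k-M_{k+q})^2\le2/p .$$
Fix $I,I'$ for which the expectation over $A$ is at most $2/p$. Fix $i\in I$ and $j\in I'$. Then $d(i,j)/2>u$, where $u=2^{q-2}w$.

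Use the covariance (7). Let $h_i(a)=\bar a_I$ and $h_j(a)=\bar a_{I'}$, with all other components zero. Then $\mathrm{ATE}(h)=2$. If $\theta h$ is in the class for $|\theta|\le\theta_0$, Lemma 3 gives
$$\mathrm{MSE}_{\mathcal D}\ge\frac4{2N/(p\sigma^2)+2N\varepsilon+\pi^2/\theta_0^2}.\tag{9}$$
In (8), let $b$ treat the regions that are strictly closer to $i$ than to $j$. Both $\delta_i(b,\mathbf 1)$ and $\delta_j(b,\mathbf 0)$ then exceed $u$.

**(a)** The functions $h_i,h_j$ depend only on treatments within distance $w$, so $\theta_0=w^{-\gamma}$ is allowed. Take $B=u^{-\gamma}$ and $\sigma^2=Nu^{-2\gamma}$. As $\varepsilon\to0$, the ratio of (9) to (8) tends to
$$\big(16/p+8\pi^22^{-2\gamma(q-2)}\big)^{-1}\ge\frac p{16+8\pi^2}>\frac p{100}.$$

**(b)** Use the common cutoff $w$, and let $\theta_0\to\infty$. Since $u\ge\lambda w$, the dilated class has $B=0$. With $\sigma=1$, the ratio tends to $p/8>p/9$. ∎

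### A.6 Proof of Theorem 4

**The design.** A *strip* is the set of regions whose coordinate on a given axis lies in a dyadic interval of length $2^k$, where $0\le k<K$. Each region lies in $2K$ strips.

For each strip $B$, draw an independent $\xi_B$ with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Put $W_j=\sum_{B\ni j}\xi_B$. These values are distinct almost surely. Draw an independent $U$ uniformly from $[-2K,2K]$, and let $\nu$ now denote the law of the assignment $A=\mathbb I(W>U)$.

The schedule runs each assignment $a$ on $\lceil N\nu(a)/2\rceil$ days. This uses at most $N/2+2^R\le N$ days.

**Attributing the effect.** For a function $f$, put
$$D_j=f(\mathbb I(W\ge W_j))-f(\mathbb I(W>W_j)),\qquad b_f(H)=\sum_{j\in H}\mathbb ED_j .$$
The $D_j$ sum to $\tau(f)$, and $D_j=0$ if $f$ does not depend on $a_j$. The function
$$F(\xi)=4K\,\mathbb E[f(A)\mid\xi]$$
is continuous and piecewise linear. Away from ties it equals $4Kf(\mathbf 0)+\sum_jD_j(W_j+2K)$. Hence $\partial F/\partial\xi_B=\sum_{j\in B}D_j$ almost everywhere.

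Integration by parts gives $b_f(B)=4K\,\mathbb E[f(A)S_B]$, where $S_B=-\varphi'(\xi_B)/\varphi(\xi_B)$. The variables $S_B/\pi$ are orthonormal. By Bessel's inequality,
$$\sum_Bb_f(B)^2\le16\pi^2K^2\|f\|_\nu^2 .$$
Let an axis-parallel line split the grid into nonempty sets $H,H^c$. Each is a disjoint union of at most $K$ strips. The vector $x_H(f)=(b_f(H),b_f(H^c))$, which is linear in $f$, therefore satisfies
$$|\tau(f)|/\sqrt2\le\|x_H(f)\|\le4\pi K^{3/2}\|f\|_\nu.\tag{10}$$

**The transfer map.** If $\tau(f)\ne0$, select a region $J$ by a randomized binary search on each axis, for $2K$ steps in all. At each step, the midpoint of the current interval splits the whole grid into $H,H^c$. Choose a side with probabilities proportional to the squared entries of $x_H(f)$. Define $Tf$ by (4) with this $J$, and set $Tf=0$ if $\tau(f)=0$. Property 1 of Lemma 1 holds.

Suppose $f$ depends only on a rectangle. The search never chooses a side that misses the rectangle. By induction, the current interval always meets the rectangle's projection. So $J$ lies in the rectangle, and $Tf$ depends only on that rectangle.

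For two functions $f,f'$, put $\zeta=4\pi K^{3/2}\|f-f'\|_\nu$. By (10), $|\tau-\tau'|\le\sqrt2\,\zeta$. Suppose $\tau\tau'\ne0$. For nonzero vectors,
$$\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|.$$
So Lemma 4 applies with every $\eta_s=2\sqrt2\,\zeta/|\tau|$. It gives
$$\max_a|Tf(a)-Tf'(a)|\le\zeta/\sqrt2+4\sqrt K\,\zeta\le64K^2\|f-f'\|_\nu .$$
If $\tau\tau'=0$, the first term alone suffices.

Now repeat the proof of Theorem 3. Inequality (6) holds with $K^4$ in place of $m$. The function $h$ has the same neighborhoods as $g$, so we may let $\theta_0\to\infty$. ∎

### A.7 Proof of Proposition 1

The neighborhoods of any $k$ regions meet at most $kq$ clusters. Each treatment pattern on these clusters has probability at least $2^{-kq}$ per day. By a Chernoff bound, it appears fewer than $N2^{-kq-1}$ times with probability at most $\exp(-N2^{-kq-3})$. There are at most $R^k2^{kq}$ choices of regions and pattern. So, with probability at least $1-\alpha$, all of them appear at least $N2^{-kq-1}$ times.

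Fix such a schedule and a representative region in each cluster. Let $\Phi(a)$ give every region the treatment of its cluster's representative. For $g$ feasible in (2), put $h=g\circ\Phi$. Then $h$ has neighborhoods $\mathcal N^+$ and the same ATE as $g$. For every $v$ with at most $k$ nonzero entries,
$$N\max_a\,(v^\top h(a))^2\le2^{kq+1}\sum_t(v^\top g(a_t))^2 .$$
Sum over the factors of $\Sigma^{-1}$, and apply Lemmas 3 and 2. ∎

### A.8 Proof of Proposition 2

**(a)** Write $R=2q-1$. Give $q$ *primary* regions no interference, and give the other $q-1$ regions unrestricted interference. This envelope is unchanged by dilation.

Let $s=2a-\mathbf 1$ on the primary regions. Averaging over sign vectors shows that some $v\in\{\pm1\}^q$ has $\mathbb E(v^\top s)^2\le q$ on a uniformly random day of $\mathcal D$.

Write an outcome vector as $(y,\eta x)$, where $y$ is the primary part and $\eta>0$ is small. Set $x_0=x_q=0$. Define the precision matrix by the quadratic form
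$$Q=\sum_{l=1}^q(x_l-x_{l-1}-v_ly_l)^2+\frac{\|x\|^2+\|y\|^2}{5q^3}.$$
The resulting covariance has width three.

Let $h(a)$ have $y=s$ and $x_l=\sum_{k\le l}v_ks_k-(l/q)\,v^\top s$. Then $Q(h(a))\le(v^\top s)^2/q+1$. As $\eta\to0$, $\mathrm{ATE}(h)\to2q$. Lemma 3 gives $\mathrm{MSE}_{\mathcal D}\ge2q^2/N-o(1)$.

By Cauchy–Schwarz, $Q\ge(v^\top y)^2/q$. So the noise in $v^\top y$ has variance at most $q$. The contrast of $v^\top y$ between the assignments $s=v$ and $s=-v$ is unbiased for the total primary effect. All-treated and all-control days estimate the other effects with variance $O(\eta^2)$. Hence $\mathrm{MSE}^*\le16q/N+o(1)$. The ratio of the two bounds tends to $q/8>R/16$.

**(b)** Fix a schedule that has probability $p_0>0$ under $\mathcal D$. Since $2^N<R$, two regions $i\ne j$ receive the same treatment on every day. Put $h_i(a)=a_i$ and $h_j(a)=a_j$, with all other components zero. Use (7) with $\sigma=1$.

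On this schedule $h_i=h_j$, so the information is at most $2N\varepsilon$. Conditioning on the schedule and applying Lemma 3 gives $\mathrm{MSE}_{\mathcal D}\ge2p_0/(N\varepsilon)$. This diverges as $\varepsilon\to0$, while (8) holds with $B=0$.

**(c)** Fix a schedule of positive probability, and add $\mathbf 0$ and $\mathbf 1$ to its assignments. Count the distinct prefixes of these strings as the length grows from $0$ to $R$. The count starts at $1$ and never exceeds $N+2\le R$. It therefore fails to increase at some length $k$, and necessarily $k\ge2$.

On all these strings, $a_k=f(a_1,\dots,a_{k-1})$ for some Boolean function $f$. In particular, $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$.

Give region $1$ the cutoff $k-2$, and give every other region the cutoff $0$. Put $h_1=f$ and $h_k=a_k$, with all other components zero. The lower bound in (b) applies with $(i,j)=(1,k)$. The assignment that treats regions $1,\dots,k-1$ gives (8) with $B=0$. ∎

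## B Discussion and Future Work

Our results remove the covariance and the interference bounds from the design. The estimator still needs both, and we do not prove that it can adapt to an unknown envelope. The constants are large and have not been optimized. We report no simulations, so fitting a design may still be worthwhile on a map of moderate size. The model also excludes carryover between days and errors whose law depends on treatment.

Smooth fields, including many Matérn models, are not pairwise. Proposition 1 covers higher widths when the neighborhoods are known, and Proposition 2(a) rules out a general extension of Theorem 1. It remains open which further conditions restore universality for smooth noise. The best exponent in Theorem 4, and the number of days needed to attain it, are also open.
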